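# The Price of Unobserved Homophily: Spillovers, Overdispersion, and Linear-Fractional Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study confidence intervals for an average spillover effect in the random coefficients model of Sánchez-Becerra (2022), allowing the traits behind friendships and treatment to be unobserved. There is one dyadic network with $n$ individuals and degree scale $d$. The exposure function is known, as are bounds on link probabilities, second moments and the size of the target population. Intervals must cover under all latent confounding within these bounds. I evaluate their expected length at models where the confounders are in fact observed, the target stratum is homogeneous, and the coefficients have a continuous component.

For fixed $d$ and a nonconstant exposure, the optimal length has order $n^{-1/4}$ if the exposure is linear-fractional in the numbers of treated and untreated friends, and $n^{-1/2}$ otherwise. The count, the share and the presence of treated friends all fall in the slow class. For the share, with $d\to\infty$ and $d=o(n)$, the optimal length has order $\min\{1,(d^2/n)^{1/4}\}$. Smooth transformations of the share with a nonzero Schwarzian derivative improve on this order exactly when $d=o(n^{1/4})$.

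## 1 Introduction

Observational studies of spillovers compare people who have many treated friends with people who have few. Sánchez-Becerra (2022) gives primitive conditions for this comparison to be causal. If links form dyadically and the determinants of links and treatment are observed, it is enough to match on a three-dimensional network propensity score. The demanding condition is that the determinants are observed. That paper points out that its model has testable implications, and argues that recovering latent traits from the network is difficult.

This paper asks how far the observability condition can be removed. Suppose that it holds, but the researcher is unwilling to assume it. How short can her confidence interval be? For the effect of a person's own binary treatment, without a network, such an interval cannot shrink to a point. Spillovers are different, because exposure is built from many conditionally independent links. A latent trait that changes the distribution of a person's exposure must also make the friend counts overdispersed, and overdispersion can be measured.

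I work with one large network, a known exposure function, and known bounds on the primitives. The target is the average spillover on the non-participants in a stratum. I call an interval *honest* if it covers under every dyadic model within the bounds. I measure its length at *reference models*. In these, the confounders are observed, the stratum has a common expected degree and friend propensity score, and the coefficients have a continuous component.

The first finding classifies all nonconstant exposure functions $\varphi$ at fixed degree. Only two rates occur. The optimal length has order $n^{-1/4}$ if $\varphi$ solves $\ell_1\varphi=\ell_0$, where $\ell_0,\ell_1$ are affine in the friend counts and $\ell_1$ is nonzero at their mean. Otherwise it has order $n^{-1/2}$, and dropping unconfoundedness costs only a constant factor. For example, "at least one treated friend" has the slow rate, while "at least two treated friends" has the fast one.

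The second finding concerns $d\to\infty$ with $d=o(n)$. For the share of treated friends, the optimal length has order $\min\{1,(d^2/n)^{1/4}\}$. For a smooth function of the share whose first and Schwarzian derivatives are nonzero at the friend propensity score, it has order $\min\{1,(d^2/n)^{1/4},(d^3/n)^{1/2}\}$. In both cases honest intervals can shrink if and only if $d=o(\sqrt n)$.

The lower bounds hold at every reference model, for procedures that see the entire network. The upper bounds are attained by one procedure that uses only the outcomes and friend counts of the target population.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 relates confounding to overdispersion. Section 5 states the optimal lengths and the lower bound behind them. Section 6 constructs the interval and Section 7 concludes. All proofs are in the Appendix.

## 2 Related Literature

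Shalizi and Thomas (2011) show that latent homophily generically confounds peer influence. One response is to assume that the confounders are observed, as in Sánchez-Becerra (2022) and Liu (2026). A second is to control for them through a link model or through proxies (Johnsson and Moon, 2021; Auerbach, 2022; McFowland and Shalizi, 2023; Egami and Tchetgen Tchetgen, 2024). A third is to bound their effect. VanderWeele (2011) and Clark (2026) use sensitivity parameters chosen by the analyst, and Ver Steeg and Galstyan (2013) derive bounds from sequences of actions. My interval is closest to the third group, but it estimates the strength of confounding from one cross-section. To my knowledge, this literature contains neither the optimal length of honest intervals in this model nor its dependence on the exposure function.

High degrees weaken inference even without confounding. The benchmark scale for the error is $\sqrt{d/n}$, which appears in Li and Wager (2022) for experiments and in Hayes and Levin (2024) for the linear-in-means model. The barrier found here is at $d\asymp\sqrt n$, where that benchmark is still small.

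Several ingredients are borrowed. Testing for neglected heterogeneity through overdispersion is classical (Chesher, 1984), and so is the $n^{-1/4}$ scale in mixtures (Chen, 1995). Wang and Blei (2019) use dependence among several causes as evidence about shared confounders. The honesty criterion and the two-point argument for length follow Li (1989) and Low (1997). The choice of weights follows Neyman orthogonality and the bias-aware methods of Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022). The proofs use Le Cam's discretization of a first-stage estimate and Stein's integration by parts.

## 3 Model

There is one group of $n$ individuals, and I write $m=n-1$. Individual $i$ has a type $C_i$ in an arbitrary measurable space, a treatment $D_i\in\{0,1\}$, and coefficients $\tau_i=(\alpha_i,\beta_i,\gamma_i,\delta_i)$. The adjacency matrix $A$ is symmetric with zero diagonal. Let $L_i$ be the number of friends of $i$ and $T_i$ the number of treated friends. With $e(u)=(u,1-u)'$, the vector of friend counts is

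$$N_i=(T_i,\,L_i-T_i)'=\sum_{j\ne i}A_{ij}\,e(D_j).$$

For a known exposure function $\varphi:\mathbb Z_+^2\to\mathbb R$, the outcome is

$$Y_i=\alpha_i+\beta_iD_i+(\gamma_i+\delta_iD_i)\,\varphi(N_i). \tag{1}$$

I write $\theta_i=(\alpha_i,\gamma_i)'$ and $x(N)=(1,\varphi(N))'$.

The researcher observes $A$ and $(V_i,D_i,Y_i)_{i\le n}$, where the covariates $V_i$ are a function of $C_i$. She fixes a stratum, which is a set of covariate values. Let $\mathcal F_i=1$ if $i$ is in the stratum and untreated, and $\mathcal F_i=0$ otherwise. The parameter of interest is

$$\gamma(P)=\mathbb E[\gamma_i\mid \mathcal F_i=1].$$

The numbers $\kappa\ge4$ and $d$ are known, and $1\le d\le m/(2\kappa)$.

**Assumption 1 (Dyadic Network).** The vectors $(C_i,D_i,\tau_i)$ are i.i.d. Given these vectors, links are independent with probabilities $\pi_{ij}=dW(C_i,C_j)/m$, for an unknown symmetric function $W$.

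**Assumption 2 (Bounds).** $0\le W\le\kappa$, $\ \mathbb P(\mathcal F_i=1)\ge1/\kappa$, and $\mathbb E[\,|\theta_i|^2\mid C_i,D_i]\le\kappa^2$.

Let $\mathcal P_n$ be the class of all such models. It imposes no smoothness, rank or dimension condition on the types, and it does not impose selection on observables. An interval $I$ is *honest* if $P(\gamma(P)\in I)\ge0.95$ for all $P\in\mathcal P_n$. The optimal length at $P$ is

$$\operatorname{Len}_n(P)=\inf_{I\text{ honest}}\ \mathbb E_P|I|.$$

Define the expected friend counts

$$\lambda(c)=d\,\mathbb E[W(c,C_j)e(D_j)]\ \in\ \Lambda=\{\lambda\in\mathbb R_+^2:\lambda_1+\lambda_2\le\kappa d\}.$$

The expected degree is $\lambda_1+\lambda_2$, and the friend propensity score is $\lambda_1/(\lambda_1+\lambda_2)$. I evaluate length at the following models.

**Assumption 3 (Reference Model).** The function $W$ and the law of $(C_i,D_i,\tau_i)$ do not depend on $n$. They satisfy Assumption 2 with $\kappa/4$ in place of $\kappa$, and the following conditions hold.

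1. *Observed confounders.* $V_i=C_i$, $\ \tau_i\perp D_i\mid C_i$, and $\mathbb P(D_i=1\mid C_i)$ is bounded away from zero and one.
2. *Homogeneous stratum.* On the stratum, $\lambda(c)=\lambda^*=d\mu$ for a vector $\mu$ with positive coordinates. I write $p=\mu_1/(\mu_1+\mu_2)$.
3. *Continuous component.* On the stratum, the law of $\theta_i$ given $(C_i,\beta_i,\delta_i)$ dominates a fixed positive multiple of Lebesgue measure on a fixed open disc $\mathcal B\subset\{|\theta|\le\kappa/4\}$.

**Remark 1 (Scope).** Condition 1 is the setting of Sánchez-Becerra (2022). Given condition 1, condition 2 holds whenever the stratum is one cell of discrete covariates with positive expected degree. Condition 3 is needed only for the lower bounds. None of the three is needed for coverage.

## 4 Identification and Overdispersion

Let $\mathbb P_\lambda$ be the law of the first two counts of a multinomial with $m$ trials and probabilities $\lambda_1/m$, $\lambda_2/m$ and $1-(\lambda_1+\lambda_2)/m$. For a center $\nu\in\Lambda$, define

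$$\sigma^2(\nu)=\frac{\mathbb E[\,|\lambda(C_i)-\nu|^2\mid\mathcal F_i=1]}{d},\qquad O_\nu(N)=\frac1d\sum_{a=1}^2\Big\{\frac{m}{m-1}N_a(N_a-1)-2\nu_aN_a+\nu_a^2\Big\},$$

where $N_a$ denotes a coordinate of $N$. Let $\bar\lambda=\mathbb E[N_i\mid\mathcal F_i=1]$.

**Lemma 1 (Overdispersion).** *Under Assumptions 1 and 2:*

1. *Given $(C_i,D_i,\tau_i)$, the vector $N_i$ has law $\mathbb P_{\lambda(C_i)}$.*
2. *$\mathbb E[O_\nu(N_i)\mid\mathcal F_i=1]=\sigma^2(\nu)$.*
3. *The law of $N_i$ given $\mathcal F_i=1$ is $\mathbb P_{\bar\lambda}$ if and only if $\sigma(\bar\lambda)=0$. In that case $N_i\perp\tau_i\mid\mathcal F_i=1$.*

Part 1 is the binomial law of Sánchez-Becerra (2022, Lemma 1), written jointly for the two counts. Part 3 is a converse: this observable implication of the model is enough for exposure to be unconfounded.

The difficulty is statistical. The data determine $\sigma^2$ only to within about $n^{-1/2}$, so they leave room for $\sigma\asymp n^{-1/4}$. The bias of a typical estimator is linear in $\sigma$. The question is whether some estimator has a bias that is quadratic in $\sigma$.

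## 5 The Optimal Length

### 5.1 Fixed Degree

**Definition.** The exposure $\varphi$ is *linear-fractional at* $\lambda^*$ if there are affine functions $\ell_0,\ell_1$ on $\mathbb R^2$ such that $\ell_1(\lambda^*)\ne0$ and

$$\ell_1(N)\varphi(N)=\ell_0(N)\qquad\text{for all }N\in\mathbb Z_+^2.$$

The equation leaves $\varphi$ unrestricted where $\ell_0$ and $\ell_1$ both vanish.

**Theorem 1 (Classification).** *Fix $d$, a nonconstant $\varphi$, and a reference model $P$. As $n\to\infty$,*

$$\operatorname{Len}_n(P)\asymp\begin{cases}n^{-1/4}&\text{if }\varphi\text{ is linear-fractional at }\lambda^*,\\ n^{-1/2}&\text{otherwise.}\end{cases}$$

The table applies the theorem to common exposures.

| Exposure | Relation | Optimal length |
|---|---|---|
| Count $T$ | $\varphi=T$ | $n^{-1/4}$ |
| Share $T/L$ | $L\varphi=T$ | $n^{-1/4}$ |
| Presence $1\{T\ge1\}$ | $T\varphi=T$ | $n^{-1/4}$ |
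| Threshold $1\{T\ge k\}$, $k\ge2$ | none | $n^{-1/2}$ |
| Majority $1\{T>L/2\}$ | none | $n^{-1/2}$ |

In the last two rows, each of the sets $\{\varphi=0\}$ and $\{\varphi=1\}$ contains three noncollinear points. This forces first $\ell_0=0$ and then $\ell_1=0$.

**Remark 2 (Why the share is slow).** Let $l=\lambda_1^*+\lambda_2^*$. For $\varphi=T/L$,

$$l(\varphi-p)=(T-pl)-(L-l)\varphi.$$

The left side is a change in everyone's intercept and slope. The right side is a pattern of sorting, in which people with high intercepts have more treated friends and people with low slopes have more friends. The two have the same effect on outcomes. Only the second-order traces of the sorting can separate them.

### 5.2 Growing Degree

Now let $\varphi=h(T/L)$ when $L>0$, with any value at $L=0$. The Schwarzian derivative of $h$ is

$$\mathcal Sh=\frac{h'''}{h'}-\frac32\Big(\frac{h''}{h'}\Big)^2.$$

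It measures the third-order departure of $h$ from a ratio of affine functions.

**Theorem 2 (Growing Degree).** *Fix a reference model $P$, and let $d\to\infty$ with $d=o(n)$. Let $h$ be a fixed bounded function on $[0,1]$ that is $C^4$ near $p$, with $h'(p)\ne0$.*

1. *If $h$ is a ratio of affine functions with no pole in $[0,1]$, then*
$$\operatorname{Len}_n(P)\asymp\min\{1,(d^2/n)^{1/4}\}.$$
*The same holds for the normalized count $\varphi=T/d$.*
2. *If $\mathcal Sh(p)\ne0$, then*
$$\operatorname{Len}_n(P)\asymp\min\{1,\ (d^2/n)^{1/4},\ (d^3/n)^{1/2}\}.$$

The theorem does not give the exact rate for other functions whose Schwarzian derivative vanishes at $p$.

**Remark 3 (Network pseudo-metrics).** The average number of common friends of a pair has order $d^2/n$. Counts of common friends therefore grow only when $d\gg\sqrt n$, and in that range no honest interval shrinks. This gives a formal version, for all procedures, of the concern about pseudo-metric matching in Sánchez-Becerra (2022, Section 5.2).

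### 5.3 A Confounded Twin

The lower bounds rest on one construction. For $b\in\mathbb R^2$ and $B\in\mathbb R^{2\times2}$, let

$$r(N)=x(N)'\{b+B(N-\lambda^*)\},\qquad \bar r=\sup_{\lambda\in\Lambda,\ |\lambda-\lambda^*|\le1}\big(\mathbb E_\lambda r^4\big)^{1/4}.$$

The exposure is linear-fractional at $\lambda^*$ exactly when $r\equiv0$ for some $(b,B)$ with $b_2=1$.

**Theorem 3 (Confounded Twin).** *Let $P$ be a reference model. There are constants $c_0,c_1,K_0>0$, independent of $n$, $d$ and $\varphi$, with the following property. If $|b|+d|B|\le c_0$, there is $P'\in\mathcal P_n$ with $\gamma(P')-\gamma(P)=c_1b_2$ such that the laws of the observed data satisfy*

$$\operatorname{TV}(P,P')\le K_0\big(\sqrt n\,\bar r+\sqrt n\,d|B|^2+d|B|\big). \tag{2}$$

*The type in $P'$ consists of $C_i$ and three unobserved scalars. Selection on observables and overlap hold in $P'$, both given $C_i$ and given the full type.*

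The twin is thus a model of the kind studied by Sánchez-Becerra (2022), except that three determinants of friendship were not recorded.

## 6 Estimation

I estimate $\gamma(P)$ by a weighted mean of outcomes, and use the measured overdispersion to bound its bias.

**Notation.** For $F:\mathbb Z_+^2\to\mathbb R$, let $\Delta_aF$ be the forward difference in coordinate $a$. For $\nu\in\Lambda$, put $\rho(N)=|N-\nu|/\sqrt d$. Let $\|F\|_\nu$ be the smallest $M$ such that, everywhere,

$$|F|\le M(1+\rho^2),\qquad|\Delta_aF|\le M(1+\rho)/\sqrt d,\qquad|\Delta_a\Delta_{a'}F|\le M/d.$$

Let $g_\nu(F)=\sqrt d\,|\nabla_\lambda\mathbb E_\lambda F|$, evaluated at $\lambda=\nu$.

A weight $Z:\mathbb Z_+^2\to\mathbb R$ is *admissible at* $\nu$ if $\mathbb E_\nu Z=0$ and $\mathbb E_\nu[Z\varphi]=1$. Its size and first-order sensitivity are

$$M=\|Z\|_\nu+\|Z\varphi\|_\nu,\qquad g=g_\nu(Z)+g_\nu(Z\varphi).$$

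Let $\operatorname{cost}(\nu)$ be the infimum of $Mn^{-1/2}+gn^{-1/4}$ over admissible weights. Fix a weight $Z_\nu$ that attains it within a factor of two. Lemma 3 in the Appendix constructs weights of the required cost.

**First step.** Let $n_{\mathcal F}=\sum_i\mathcal F_i$, and let $\bar N$ be the mean of $N_i$ over the target population. Consider the grid of points in $\Lambda$ whose coordinates are multiples of $w_n=\sqrt d\,n^{-1/4}$. Let $\hat\nu$ be a grid point nearest to $\bar N$.

**Second step.** Compute

$$\hat\gamma=\frac1{n_{\mathcal F}}\sum_i\mathcal F_iZ_{\hat\nu}(N_i)Y_i,\qquad \hat\sigma^2=\Big(\frac1{n_{\mathcal F}}\sum_i\mathcal F_iO_{\hat\nu}(N_i)\Big)_++n^{-1/2}.$$

With $(M,g)$ those of $Z_{\hat\nu}$, report

$$\hat I=\big[\hat\gamma\pm K(g\hat\sigma+M\hat\sigma^2)\big]\cap[-\kappa,\kappa].$$

If $d>\sqrt n$, or $n_{\mathcal F}<n/(2\kappa)$, or $\operatorname{cost}(\hat\nu)=\infty$, report $[-\kappa,\kappa]$ instead.

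**Theorem 4 (Coverage and Length).** *There is a constant $K$, depending only on $\kappa$, such that:*

1. *$\hat I$ is honest for every $n$, $d$ and $\varphi$.*
2. *Under the conditions of Theorem 1 or Theorem 2, $\mathbb E_P|\hat I|$ is at most a constant times the rate stated there.*

The procedure does not depend on the reference model. I have not optimized the constant $K$.

## 7 Conclusion

In a dyadic network with known bounds, inference on spillovers does not require the researcher to assume that the confounders are observed. At fixed degree, dropping that assumption leaves the optimal length at a reference model of order $n^{-1/2}$, unless the exposure is linear-fractional. The count, share and presence of treated friends are linear-fractional, and for them no honest procedure beats $n^{-1/4}$, even with the entire network.

The fast rate relies on a correctly specified exposure function, which is itself hard to test (Gao, Harshaw, Sävje and Wang, 2026). The results concern one large network and a scalar exposure. I do not treat many small groups or the direct effect of treatment.

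## Appendix: Proofs

In Lemma 2 and the coverage proof, the constants in $\lesssim$ depend only on $\kappa$. In the proof of Theorem 3 they may also depend on the reference model. Elsewhere they may depend on everything that the relevant theorem holds fixed.

I use the Efron–Stein inequality in the following form. If $X$ is a function of independent blocks and $X^{(j)}$ does not depend on block $j$, then $\operatorname{Var}X\le\sum_j\mathbb E(X-X^{(j)})^2$. For a network statistic, generate the links from independent uniform variables. Block $j$ holds the attributes of $j$ and the uniforms for pairs $(i,j)$ with $i<j$. Then $X^{(j)}$ may be taken to be the statistic with individual $j$ deleted.

### A.1 Main Proofs

**Proof of Lemma 1 (Overdispersion).** Given $(C_i,D_i,\tau_i)$, the $m$ vectors $A_{ij}e(D_j)$ are i.i.d. with mean $\lambda(C_i)/m$. Each is zero or a coordinate vector, which proves part 1.

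Since $\mathbb E_\lambda[N_a(N_a-1)]=(m-1)\lambda_a^2/m$, we have $\mathbb E_\lambda O_\nu=|\lambda-\nu|^2/d$. This proves part 2.

If $\sigma(\bar\lambda)=0$, the conditional law in part 1 is $\mathbb P_{\bar\lambda}$ throughout the target population, which also gives the independence. Conversely, if $N_i$ has law $\mathbb P_{\bar\lambda}$ given $\mathcal F_i=1$, then part 2 gives $\sigma^2(\bar\lambda)=\mathbb E_{\bar\lambda}O_{\bar\lambda}=0$. ∎

**Proof of Theorem 1 (Classification).** The upper bounds follow from Theorem 4.

For the lower bounds, take $P'\in\mathcal P_n$. Under $P$, an honest interval contains both $\gamma(P)$ and $\gamma(P')$ with probability at least $0.9-\operatorname{TV}(P,P')$. Hence

$$\operatorname{Len}_n(P)\ge|\gamma(P')-\gamma(P)|\,\{0.9-\operatorname{TV}(P,P')\}. \tag{3}$$

Suppose $\varphi$ is linear-fractional, and normalize $\ell_1(\lambda^*)=1$. Define $(b,B)$ by

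$$b+B(N-\lambda^*)=t\,(-\ell_0(N),\ \ell_1(N))'. \tag{4}$$

Then $r=0$ and $b_2=t$. For $t=cn^{-1/4}$ with $c$ small, (2) and (3) give $\operatorname{Len}_n(P)\gtrsim n^{-1/4}$.

For arbitrary $\varphi$, take $J_i$ and $\psi$ from Step 1 of the proof of Theorem 3. Leave the links unchanged, and replace $\theta_i$ by $\theta_i+J_i\psi(\theta_i)(0,t)'$. For small $t$, this acts on $\mathcal B$ as a diffeomorphism with Jacobian $1+O(t)$. The squared Hellinger distance per individual is $O(t^2)$, so $\operatorname{TV}\lesssim\sqrt n\,t$. The target moves by $c_1t$. Taking $t=cn^{-1/2}$ in (3) completes the proof. ∎

**Proof of Theorem 2 (Growing Degree).** The upper bounds follow from Theorem 4.

Let $l=\lambda_1^*+\lambda_2^*\asymp d$ and $a=h''(p)/(2h'(p))$. Use (4) with

$$\ell_1(N)=\frac{L-a(T-pL)}l,\qquad\ell_0(N)=h(p)\,\ell_1(N)+h'(p)\,\frac{T-pL}l.$$

Then $b=t(-h(p),1)'$ and $|B|\lesssim t/d$. We have $r=0$ when $L=0$. Otherwise, with $v=T/L-p$,

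$$r=t\,\frac Ll\Big[(1-av)\{h(p+v)-h(p)\}-h'(p)v\Big].$$

If $h$ is a ratio of affine functions, then $h(p+v)-h(p)=h'(p)v/(1-av)$, so $r=0$. For $\varphi=T/d$, take $\ell_1=1$ and $\ell_0=T/d$. This again gives $r=0$, $b_2=t$ and $|b|+d|B|\lesssim t$.

For general $h$, the bracket is $O(|v|^3)$, by Taylor's theorem and the boundedness of $h$. On $\{L\ge l/2\}$ this gives $|r|\lesssim t|T-pL|^3/d^3$. On the complement, $|r|\lesssim t$. Uniformly over $|\lambda-\lambda^*|\le1$, we have $\mathbb E_\lambda|T-pL|^{12}\lesssim d^6$, and the complement has probability at most $e^{-cd}$ for large $d$. Hence $\bar r\lesssim td^{-3/2}$.

Theorem 3 now gives

$$\operatorname{TV}(P,P')\lesssim\sqrt n\,t\,d^{-3/2}+\sqrt n\,t^2/d+t,$$

where the first term is absent in part 1. Take $t$ to be a small multiple of the claimed rate and apply (3). ∎

**Proof of Theorem 3 (Confounded Twin).** Write $\varepsilon=|B|$ and $\tilde N_i=N_i-\lambda^*$.

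*Step 1: construction.* By condition 3 of Assumption 3, we can adjoin a mixture indicator $J_i$ with the following properties:

- It is zero off the stratum.
- On the stratum, it equals one with a fixed probability $c_J\in(0,1/2]$, independently of $(C_i,D_i,\beta_i,\delta_i)$.
- Given those variables and $J_i=1$, the vector $\theta_i$ is uniform on $\mathcal B$.
- $(\tau_i,J_i)\perp D_i\mid C_i$.

Fix a smooth nonzero function $0\le\psi\le1$ with compact support in $\mathcal B$. Put $\psi_i=J_i\psi(\theta_i)$ and $s_i=-J_i\nabla\psi(\theta_i)$. Then $\mathbb E[s_i\mid C_i,D_i]=0$.

Given the other attributes, draw $u_i\in[-6,6]$ with density $f_{D_i}(u)=(1+D_iu/12)/12$. Its conditional mean is $D_i$. I call $(C_i,D_i,\tau_i,J_i,u_i)$ the *node variables*. For $\eta\in[0,1]$, let links be independent given the node variables, with probabilities

$$\pi^\eta_{ij}=\pi_{ij}(1+G_{ij}),\qquad G_{ij}=\eta\{s_i'Be(u_j)+s_j'Be(u_i)\}.$$

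For small $c_0$, we have $|G_{ij}|\le1/2$ and $\pi_{ij}^\eta\le1/2$.

The twin $P'$ has type $(C_i,s_i,u_i)$, link probabilities $\pi^1_{ij}$, and coefficients $\theta_i+\psi_ib$ in place of $\theta_i$. Its target is $\gamma(P)+c_1b_2$, where $c_1=c_J\mathbb E[\psi(\theta_i)\mid J_i=1]$.

Because $(\tau_i,J_i)\perp(D_i,u_i)\mid C_i$, treatment is independent of the new coefficients given either $C_i$ or the full type. Conditioning on the full type multiplies the odds of treatment by $1+u_i/12\in[1/2,3/2]$, so overlap is preserved.

If $s_i\ne0$, then $\theta_i\in\mathcal B$. The event $s_i=0$ has probability at least $1/2$ given $C_i$, so conditioning on it at most doubles the second moment of $\theta_i$. The new coefficients therefore have conditional $L^2$ norm at most $\sqrt2\kappa/4+c_0\le\kappa$. Hence $P'\in\mathcal P_n$.

For every $\eta$, given the node variables of an individual $i$ in the stratum, $N_i$ has law $\mathbb P_\lambda$ with $|\lambda-\lambda^*|=O(\varepsilon d)\le1$. Therefore

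$$\|J_ir(N_i)\|_{L^4}\le\bar r,\qquad\|J_i\tilde N_i\|_{L^8}\lesssim\sqrt d. \tag{5}$$

*Step 2: a path between the models.* Put $z_i=r(N_i)(1,0)'-B\tilde N_i$. By the definition of $r$,

$$x(N_i)'b=x(N_i)'z_i.$$

Thus shifting $\theta_i$ by $\psi_ib$ or by $\psi_iz_i$ gives the same outcome. Let $\hat z_i=z_i1\{|z_i|\le c_2\}$, where $c_2=1/(2\sup|\nabla\psi|)$, and define

$$\theta_i^\eta=\theta_i+\eta\psi_i\hat z_i.$$

Generate data with link probabilities $\pi^\eta$ and coefficients $\theta^\eta$. At $\eta=0$ their law is $P$. At $\eta=1$ they coincide with the data of $P'$ unless $J_i|z_i|>c_2$ for some $i$. By (5) and Markov's inequality, that event has probability $\lesssim n\bar r^2+nd^2\varepsilon^4$. A probability is at most its square root, so this contribution is within the bound (2). It remains to compare the two ends of the path.

Condition on all $(C_i,D_i,\beta_i,\delta_i,J_i)$, and on $\theta_i$ for those $i$ with $J_i=0$. The remaining variables have a density $p_\eta$ proportional to

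$$\prod_jf_{D_j}(u_j)\prod_{i<j}(\pi_{ij}^\eta)^{A_{ij}}(1-\pi_{ij}^\eta)^{1-A_{ij}}.$$

Define

$$\bar A_{ij}=A_{ij}-\pi_{ij}^\eta,\qquad\xi_{ij}=\frac{\bar A_{ij}}{(1+G_{ij})(1-\pi_{ij}^\eta)},\qquad\Xi_i=\sum_{j\ne i}e(u_j)\xi_{ij}.$$

The variable $\xi_{ij}$ is the logarithmic derivative of the factor for the pair $ij$ with respect to $G_{ij}$. Write $\nabla_i$ for the gradient in $\theta_i$. Then

$$U:=\partial_\eta\log p_\eta=\sum_is_i'B\,\Xi_i,\qquad\nabla_i\log p_\eta=-\eta\,\nabla^2\psi(\theta_i)B\,\Xi_i\quad\text{when }J_i=1.$$

For vector fields $H=(H_i)$, put $\operatorname{div}H=\sum_{i:J_i=1}p_\eta^{-1}\nabla_i\cdot(p_\eta H_i)$. Take

$$H_i=\frac{\psi_i\hat z_i}{1+\eta\,\hat z_i'\nabla\psi(\theta_i)}.$$

With $A$ held fixed, the Jacobian of $\theta_i\mapsto\theta_i^\eta$ maps $H_i$ to $\psi_i\hat z_i=\partial_\eta\theta_i^\eta$. Let $\Phi$ be a function of $A$, $\theta^\eta$ and the conditioning variables that is smooth in $\theta^\eta$, with $|\Phi|\le1$. Integration by parts gives

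$$\frac{d}{d\eta}\mathbb E\Phi=\mathbb E[\Phi\,(U-\operatorname{div}H)]. \tag{6}$$

*Step 3: cancellation of the first-order terms.* Let

$$k_j=\frac1{f_{D_j}(u_j)}\int_{-6}^{u_j}(D_j-v)f_{D_j}(v)\,dv,\qquad a_i=s_i'B(1,-1)'.$$

The function $k_j$ is bounded and vanishes at $u_j=\pm6$. Define

$$U_1=\sum_jp_\eta^{-1}\,\partial_{u_j}\Big(p_\eta k_j\sum_{i\ne j}a_i\xi_{ij}\Big).$$

Since $\Phi$ does not involve $u$, we have $\mathbb E[\Phi U_1]=0$. The factor for the pair $ij$ is affine in $G_{ij}$, so its product with $\xi_{ij}$ does not depend on $u_j$. Hence

$$U_1=-\sum_{i\ne j}a_i(u_j-D_j)\xi_{ij}+R_1,\qquad R_1=\eta\sum_{i,j,l\text{ distinct}}k_ja_ia_l\,\xi_{ij}\xi_{lj}.$$

Adding the first term to $U$ replaces each $e(u_j)$ by $e(D_j)$.

Next write $H_i=-\psi_iB\tilde N_i+H_i^*$. The divergence of the first part is $\sum_is_i'B\tilde N_i-R_2$, where

$$R_2=-\eta\sum_i\psi_i\,\tilde N_i'B'\nabla^2\psi(\theta_i)B\,\Xi_i.$$

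Finally, substitute $A_{ij}=\bar A_{ij}+\pi_{ij}G_{ij}+\pi_{ij}$ in $\tilde N_i$. This gives the exact identity

$$U+U_1-\operatorname{div}H=R_1+R_2+R_3+R_4+R_5-\operatorname{div}H^*, \tag{7}$$

with

$$\begin{aligned}R_3&=\sum_{i\ne j}s_i'Be(D_j)(\xi_{ij}-\bar A_{ij}),\\ R_4&=-\sum_{i\ne j}s_i'Be(D_j)\,\pi_{ij}G_{ij},\\ R_5&=-\sum_{i\ne j}s_i'B\{\pi_{ij}e(D_j)-\lambda^*/m\}.\end{aligned}$$

Taking $\Phi=1$ shows that (7) has mean zero. Its $L^2$ norm is therefore at most the sum of the standard deviations of the six terms on the right.

*Step 4: the terms $R_1,\dots,R_5$.* Given the node variables, the $\bar A_{ij}$ are independent and centered, with variances $O(d/n)$. Each $\xi_{ij}$ is a bounded multiple of $\bar A_{ij}$.

- In $R_1$, products over distinct pairs of adjacent links are uncorrelated, and the coefficients are $O(\varepsilon^2)$. Hence $\mathbb ER_1^2\lesssim nd^2\varepsilon^4$.

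- In $R_3$, the difference $\xi_{ij}-\bar A_{ij}$ is $\bar A_{ij}$ times a function of the node variables of size $O(\varepsilon+d/n)$. Hence $\mathbb ER_3^2\lesssim nd\,\varepsilon^2(\varepsilon+d/n)^2\lesssim nd^2\varepsilon^4+d^2\varepsilon^2$.

- The term $R_4$ is a function of the node variables, and changing one node changes it by $O(d\varepsilon^2)$. By Efron–Stein, $\operatorname{Var}R_4\lesssim nd^2\varepsilon^4$.

- Each summand of $R_5$ is $O(\varepsilon d/n)$. It has mean zero given node $j$, because $\mathbb E[s_i\mid C_i]=0$. It has mean zero given node $i$, because the stratum is homogeneous. Summands for different unordered pairs are thus uncorrelated, and $\mathbb ER_5^2\lesssim d^2\varepsilon^2$.

For $R_2$, write $\tilde N_i=\sum_je(D_j)\bar A_{ij}+o_i$. The vector $o_i$ depends only on the node variables, and $\mathbb E[J_i|o_i|^2]\lesssim1+d^2/n\lesssim d$. Expanding $R_2$ gives three sums.

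- The sum involving $o_i$ is linear in the $\xi_{ij}$. Its second moment is $\lesssim\varepsilon^4d\sum_i\mathbb E[J_i|o_i|^2]\lesssim nd^2\varepsilon^4$.
- The sum over distinct pairs of adjacent links is bounded in the same way as $R_1$.
- The remaining sum is $\sum_{i\ne j}c_{ij}\bar A_{ij}^2$, where $c_{ij}=O(\varepsilon^2)$ depends only on nodes $i$ and $j$. Its conditional variance is $O(nd\varepsilon^4)$. The variance of its conditional mean is bounded in the same way as that of $R_4$.

Hence $\operatorname{Var}R_2\lesssim nd^2\varepsilon^4$.

*Step 5: the term $\operatorname{div}H^*$.* We have

$$H_i^*=\psi_i\Big[r(N_i)(1,0)'+(\hat z_i-z_i)+\hat z_i\Big\{\frac1{1+\eta\hat z_i'\nabla\psi(\theta_i)}-1\Big\}\Big].$$

The last two terms in the bracket, and their derivatives in $\theta_i$, are $O(\min\{|z_i|,|z_i|^2\})$. Therefore

$$|H_i^*|+|\nabla_iH_i^*|\lesssim v_i:=J_i\big(|r(N_i)|+\varepsilon^2|\tilde N_i|^2\big).$$

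By (5), $\|v_i\|_{L^4}\lesssim\bar r+d\varepsilon^2$.

Write $\operatorname{div}H^*=\sum_iX_i$, where $X_i=\nabla_i\cdot H_i^*+H_i^{*\prime}\nabla_i\log p_\eta$ if $J_i=1$, and $X_i=0$ otherwise. Then $|X_i|\lesssim v_i(1+\varepsilon|\Xi_i|)$.

For $j\ne i$, with $A$ held fixed, $X_j$ depends on $\theta_i$ only through $\xi_{ij}$. Moreover $\partial\xi_{ij}/\partial G_{ij}=-\xi_{ij}^2$. Integration by parts in $\theta_i$ gives

$$\mathbb E[X_iX_j]=-\mathbb E[H_i^{*\prime}\nabla_iX_j]=\mathbb E\big[\xi_{ij}^2\,(H_i^{*\prime}\nabla_iG_{ij})(H_j^{*\prime}\nabla_jG_{ij})\big].$$

In absolute value this is $\lesssim\varepsilon^2\mathbb E[\xi_{ij}^2(v_i^2+v_j^2)]$. Consequently

$$\mathbb E(\operatorname{div}H^*)^2\lesssim\sum_i\mathbb E\Big[v_i^2\Big(1+\varepsilon^2|\Xi_i|^2+\varepsilon^2\sum_j\xi_{ij}^2\Big)\Big]\lesssim n(\bar r+d\varepsilon^2)^2.$$

The last step uses Cauchy–Schwarz. Both $|\Xi_i|^2$ and $\sum_j\xi_{ij}^2$ have $L^2$ norm $O(d)$, and $d\varepsilon^2\le1$.

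Combining (6), (7) and Steps 4 and 5,

$$\Big|\frac d{d\eta}\mathbb E\Phi\Big|\lesssim\sqrt n\,\bar r+\sqrt n\,d\varepsilon^2+d\varepsilon.$$

Integrate over $\eta$ and take the supremum over $\Phi$. Smooth test functions determine total variation, and the observed data are a fixed function of the arguments of $\Phi$. This proves (2). ∎

**Proof of Theorem 4 (Coverage and Length).** The default interval always covers, since $|\gamma(P)|\le\kappa$. When $d>\sqrt n$, it also attains the rates in Theorem 2. Assume from now on that $d\le\sqrt n$.

Deleting individual $j$ changes $\sum_i\mathcal F_i(N_i-\bar\lambda)$ by at most $2L_j+\kappa d$. This sum has mean zero, so Efron–Stein gives

$$\mathbb E\big[\,|\bar N-\bar\lambda|^2\,1\{n_{\mathcal F}\ge n/(2\kappa)\}\big]\lesssim d^2/n\le w_n^2. \tag{8}$$

*Coverage.* Every point of $\Lambda$ is within $\sqrt2w_n$ of the grid, so $|\hat\nu-\bar\lambda|\le2|\bar N-\bar\lambda|+\sqrt2w_n$. By (8), with probability at least $0.98$, either the default interval is reported or $\hat\nu$ lies in a deterministic set of $O(1)$ grid points.

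Fix such a point $\nu$ with finite cost. Put $\sigma=\sigma(\nu)$, $\ \bar\sigma^2=\sigma^2+n^{-1/2}$ and $q=\mathbb P(\mathcal F_i=1)$. Direct differencing gives $\|O_\nu\|_\nu\lesssim1$, and $\mathbb E_\lambda O_\nu=|\lambda-\nu|^2/d$ gives $g_\nu(O_\nu)=0$.

Apply Lemma 2 to the pairs $(\omega_i,F)=(\mathcal F_i,O_\nu)$, $(\mathcal F_i\alpha_i,Z_\nu)$ and $(\mathcal F_i\gamma_i,Z_\nu\varphi)$. By Chebyshev's inequality and a union bound, with probability at least $0.98$ the following hold at all these grid points:

$$\Big|\frac1n\sum_i\mathcal F_iO_\nu(N_i)-q\sigma^2\Big|\lesssim n^{-1/4}\bar\sigma,\qquad\Big|\frac{n_{\mathcal F}}n-q\Big|\lesssim n^{-1/2},$$

$$\Big|\frac1n\sum_i\mathcal F_iZ_\nu(N_i)Y_i-q\gamma(P)\Big|\lesssim g\bar\sigma+M\bar\sigma^2.$$

At $\nu=\hat\nu$, the first bound gives $\bar\sigma^2\lesssim\hat\sigma^2+\hat\sigma\bar\sigma$, so $\bar\sigma\lesssim\hat\sigma$. Admissibility gives $1=\mathbb E_\nu[Z_\nu\varphi]\lesssim M$. The other two bounds then yield $|\hat\gamma-\gamma(P)|\lesssim g\hat\sigma+M\hat\sigma^2$. Taking $K$ to be the implied constant proves honesty.

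*Length.* At a reference model, $\bar\lambda=\lambda^*$ and $\sigma(\lambda^*)=0$. Let $c_3$ be as in Lemma 3, and let $\mathcal E$ be the event that $n_{\mathcal F}\ge n/(2\kappa)$ and $|\bar N-\lambda^*|\le c_3d/2$. By (8) and Chebyshev's inequality, $\mathbb P(\mathcal E^c)\lesssim1/n$.

On $\mathcal E$ we have $\bar N\in\Lambda$, so $|\hat\nu-\bar N|\le\sqrt2w_n$. In particular, $|\hat\nu-\lambda^*|\le c_3d$ for large $n$.

The sample mean of $O_\nu$ equals $|\nu-\bar N|^2/d$ plus a term that does not depend on $\nu$. Hence, on $\mathcal E$,

$$\hat\sigma^2\le\Big|\frac1{n_{\mathcal F}}\sum_i\mathcal F_iO_{\lambda^*}(N_i)\Big|+3n^{-1/2}.$$

Lemma 2 gives $\|\sqrt n\,\hat\sigma^21_{\mathcal E}\|_{L^2}\lesssim1$. Since $n^{1/4}\hat\sigma\ge1$, we also have $g\hat\sigma+M\hat\sigma^2\le2\operatorname{cost}(\hat\nu)\sqrt n\,\hat\sigma^2$. By Cauchy–Schwarz,

$$\mathbb E|\hat I|\lesssim\|\operatorname{cost}(\hat\nu)1_{\mathcal E}\|_{L^2}+1/n.$$

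All the rates now follow from Lemma 3. For its part 1, use $\|(\hat\nu-\lambda^*)1_{\mathcal E}\|_{L^2}\lesssim w_n\asymp n^{-1/4}$. ∎

### A.2 Supporting Lemmas

**Lemma 2 (Network Averages).** *Let $P\in\mathcal P_n$, $d\le\sqrt n$ and $\nu\in\Lambda$. Let $\omega_i$ be a function of $(C_i,D_i,\tau_i)$ with $\mathbb E[\omega_i^2\mid C_i,D_i]\le\kappa^2\mathcal F_i$. Put $M=\|F\|_\nu$, $g=g_\nu(F)$, $\sigma=\sigma(\nu)$ and $\bar\sigma^2=\sigma^2+n^{-1/2}$. Then*

$$\big|\mathbb E[\omega_iF(N_i)]-\mathbb E[\omega_i]\,\mathbb E_\nu F\big|\lesssim g\sigma+M\sigma^2,$$

$$\operatorname{sd}\Big(\frac1n\sum_i\omega_iF(N_i)\Big)\lesssim n^{-1/4}(g+M\bar\sigma).$$

**Lemma 3 (Weights).** *Fix a reference model. There is a small $c_3>0$ such that the following hold for large $n$, uniformly over $|\nu-\lambda^*|\le c_3d$.*

1. *In the setting of Theorem 1, $\operatorname{cost}(\nu)\lesssim n^{-1/4}$. If $\varphi$ is not linear-fractional at $\lambda^*$, then $\operatorname{cost}(\nu)\lesssim n^{-1/2}+n^{-1/4}|\nu-\lambda^*|$.*
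2. *In the setting of Theorem 2, $\operatorname{cost}(\nu)\lesssim\sqrt d\,n^{-1/4}$. If $\varphi=h(T/L)$ and $\mathcal Sh(p)\ne0$, then also $\operatorname{cost}(\nu)\lesssim d^{3/2}n^{-1/2}$.*

### A.3 Proofs of Supporting Lemmas

**Proof of Lemma 2 (Network Averages).** Let $\mathbb E_\lambda^{(k)}$ refer to the multinomial with $k$ trials and the same cell probabilities as $\mathbb P_\lambda$. Differentiating one trial at a time gives

$$\partial_a\mathbb E_\lambda F=\mathbb E^{(m-1)}_\lambda\Delta_aF,\qquad\partial_a\partial_{a'}\mathbb E_\lambda F=\frac{m-1}m\,\mathbb E_\lambda^{(m-2)}\Delta_a\Delta_{a'}F. \tag{9}$$

The second derivatives are at most $M/d$ in absolute value on the convex set $\Lambda$. Taylor's theorem and Lemma 1 give the first claim.

Binomial moment bounds and $|\lambda(C_i)-\nu|\lesssim d$ imply

$$\sigma^2\lesssim d,\qquad\mathbb E[\mathcal F_i\rho(N_i)^2]\lesssim1+\sigma^2,\qquad\mathbb E[\mathcal F_i\rho(N_i)^4]\lesssim1+d\sigma^2.$$

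These bounds persist when one other individual is deleted.

Let $X=\sum_i\omega_iF(N_i)$. Given all types, treatments and links, its terms are independent. The expected conditional variance is thus $\lesssim nM^2(1+d\sigma^2)$. It remains to treat the case where $\omega_i$ is a function of $(C_i,D_i)$ with $|\omega_i|\le\kappa\mathcal F_i$.

Delete individual $j$. Let $N_i^{(j)}$ be the resulting counts, and let $\Delta$ be the difference in direction $e(D_j)$. Then

$$X-X^{(j)}=\omega_jF(N_j)+\sum_{i\ne j}(A_{ij}-\pi_{ij})\,\omega_i\Delta F(N_i^{(j)})+\frac dmX',$$

where

$$X'=\sum_{i\ne j}W(C_i,C_j)\,\omega_i\Delta F(N_i^{(j)}).$$

The first term has second moment $\lesssim M^2(1+d\sigma^2)$. The second is a sum of conditionally independent centered variables, with second moment $\lesssim M^2(1+\sigma^2)$.

For $X'$, condition on $(C_j,D_j)$. By (9), the conditional mean of $\Delta F(N_i^{(j)})$ given $(C_i,D_i)$ is a first derivative of $\mathbb E_\lambda F$ at $\lambda(C_i)$. Hence

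$$|\mathbb E[X'\mid C_j,D_j]|\lesssim n(g+M\sigma)/\sqrt d.$$

Deleting a second individual $k$ changes $X'$ by at most a constant times $\mathcal F_k|\Delta F(N_k^{(j)})|+L_kM/d$. This has conditional second moment $\lesssim M^2$. Efron–Stein gives $\operatorname{Var}(X'\mid C_j,D_j)\lesssim nM^2$.

Since $d^2\le n$, the three terms together satisfy

$$\mathbb E(X-X^{(j)})^2\lesssim M^2(1+d\sigma^2)+dg^2.$$

Applying Efron–Stein to $X$,

$$\operatorname{Var}(X/n)\lesssim\frac{M^2(1+d\sigma^2)+dg^2}n\le n^{-1/2}(M^2\bar\sigma^2+g^2).\qquad∎$$

**Proof of Lemma 3 (Weights).** By (9), $g\lesssim M$ for every weight. The multinomial score at $\nu$ is $\Gamma_\nu^{-1}(N-\nu)$, where $\Gamma_\nu=\operatorname{diag}(\nu)-\nu\nu'/m$. Therefore

$$\nabla_\lambda\mathbb E_\lambda[Zx]\big|_{\lambda=\nu}=\mathbb E_\nu[Z\,x\,(N-\nu)']\,\Gamma_\nu^{-1}. \tag{10}$$

*Part 1.* Since $\varphi$ is nonconstant, there is a finitely supported function $\zeta$ with $\sum_N\zeta(N)x(N)=(0,1)'$. Put $Z=\zeta/\mathbb P_\nu$ on the support of $\zeta$, and $Z=0$ elsewhere. This weight is admissible.

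By the Poisson limit, $\mathbb P_\nu$ is bounded below on that support, uniformly for large $n$ and $\nu$ near $\lambda^*$. Hence $M\lesssim1$, which proves the first bound.

Now suppose $\varphi$ is not linear-fractional at $\lambda^*$. Consider the span in $\mathbb R^2\times\mathbb R^{2\times2}$ of the vectors

$$\big(x(N),\ x(N)(N-\lambda^*)'\big),\qquad N\in\mathbb Z_+^2.$$

Its orthogonal complement consists of the pairs $(b,B)$ with $r\equiv0$, and each of these has $b_2=0$. So $((0,1)',0)$ belongs to the span. We can therefore choose $\zeta$ to satisfy also $\sum_N\zeta(N)x(N)(N-\lambda^*)'=0$.

Then (10) equals $(0,1)'(\lambda^*-\nu)'\Gamma_\nu^{-1}$. This gives $g\lesssim|\nu-\lambda^*|$ and proves the second bound.

*Part 2.* Put $l=\nu_1+\nu_2\asymp d$ and $q=\nu_1/l$. Choose $c_3$ so that $q$ stays in a neighborhood of $p$ on which $h$ is $C^4$ and $|h'|$ is bounded below. If $\mathcal Sh(p)\ne0$, require $|\mathcal Sh|$ to be bounded below there as well. Define

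$$y=\frac{T-qL}{\sqrt l},\qquad z=\frac{L-l}{\sqrt l},\qquad\tilde\varphi=\frac{\sqrt l\,\{\varphi-h(q)\}}{h'(q)}.$$

The pair $(y,z)$ is an invertible linear function of $N-\nu$. To obtain uniform bounds, it suffices to argue along sequences on which $q$ converges. Along these, $(y,z)$ converges under $\mathbb P_\nu$ to a pair of independent, centered, nondegenerate normal variables.

Fix a smooth, radial, nonzero function $\chi\ge0$ with compact support. I use weights of the form $Z=\chi(y,z)Q(y,z)$, where $Q$ is a polynomial of degree at most three. A unit step in $N$ moves $(y,z)$ by $O(d^{-1/2})$. On the support of $\chi$, the exposure has bounded $C^2$ norm as a function of $(y,z)$. Hence $M$ is at most a constant times the largest absolute coefficient of $Q$.

For the first bound, note that $(1,\tilde\varphi)\to(1,y)$ uniformly on compact sets. The matrix of expectations pairing $(\chi,\chi y)$ with $(1,\tilde\varphi)$ thus has an invertible limit. So there is $Q\in\operatorname{span}(1,y)$, with coefficients $O(\sqrt d)$, such that $\mathbb E_\nu Z=0$ and $\mathbb E_\nu[Z\tilde\varphi]=\sqrt l/h'(q)$. This weight is admissible and has $M,g\lesssim\sqrt d$.

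For $\varphi=T/d$, use $(T-\nu_1)/\sqrt l=y+qz$ in place of $\tilde\varphi$, and the value $d/\sqrt l$ in place of $\sqrt l/h'(q)$. The limiting matrix is unchanged, because $\chi$ is radial.

For the second bound, let $a=h''(q)/(2h'(q))$, $\ a_3=h'''(q)/(6h'(q))$ and $v=y/(1+z/\sqrt l)$. Then $v=\sqrt l\,(T/L-q)$. Uniformly on compact sets,

$$\tilde\varphi=v+\frac{av^2}{\sqrt l}+\frac{a_3v^3}l+O(l^{-3/2}).$$

It follows that

$$\begin{aligned}R&:=l\Big[\tilde\varphi\Big(1+\frac{z-ay}{\sqrt l}\Big)-y\Big]\\&=l\Big(1+\frac z{\sqrt l}\Big)\Big[\tilde\varphi\Big(1-\frac{av}{\sqrt l}\Big)-v\Big]=(a_3-a^2)\,y^3+O(l^{-1/2}).\end{aligned}$$

Here $a_3-a^2=\mathcal Sh(q)/6$ is bounded away from zero. So the six functions $(1,y,z,\tilde\varphi y,\tilde\varphi z,R)$ converge on compact sets to the monomials $(1,y,z,y^2,yz,y^3)$, up to a nonzero factor in the last one.

These monomials have an invertible Gram matrix under the limiting normal law weighted by $\chi$. Hence there is $Q$ in their span, with coefficients $O(d^{3/2})$, such that

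$$\mathbb E_\nu\big[Z\cdot(1,y,z,\tilde\varphi y,\tilde\varphi z)\big]=0,\qquad\mathbb E_\nu[ZR]=l^{3/2}/h'(q).$$

The first five equations give $\mathbb E_\nu[ZR]=l\,\mathbb E_\nu[Z\tilde\varphi]$, so $\mathbb E_\nu[Z\varphi]=1$. By (10), they also give $g=0$. Thus $Z$ is admissible with $M\lesssim d^{3/2}$ and $g=0$. ∎
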